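# On smooth polyhedra as sets of essential local efficient solutions of second-order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which subsets of $\mathbb R^n$ can be the set of essential local efficient solutions of second-order of a problem with $m$ objectives. We answer the question for smooth polyhedra. This class contains all properly embedded smooth manifolds without boundary and all finite unions of convex polyhedra. A nonempty smooth polyhedron $P$ occurs if and only if $\dim P\le m-1$. In that case there is an unconstrained $C^\infty$ problem whose efficient, local efficient and essential solutions are exactly the points of $P$. The growth constants depend on the point, and this cannot be avoided in general. As a consequence, every smooth $d$-manifold without boundary has a smooth mapping into $\mathbb R^d$ with Łojasiewicz exponent at most two at every point, even if it has no fold mapping into $\mathbb R^d$.

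**Keywords:** Essential local efficient solutions of second-order, quadratic growth, topology of Pareto sets, smooth triangulation, fold mapping

## 1. Introduction

In scalar optimization, a second-order sufficient condition forces a minimizer to be strict. With several objectives, such a condition can hold at every point of a continuum. It is then natural to ask what it says about the shape of that continuum.

We study this question for the problem
$$\operatorname{Min}_{\mathbb R^m_+}\{f(x): g(x)\in C\},\tag{MP}$$
where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^2$ and $C\subset\mathbb R^p$ is closed. Nguyen and Nguyen [1] defined essential local efficient solutions of second-order for (MP) and gave a sufficient condition for them; see [2]–[4] for earlier forms of the concept. They illustrate their condition with $f(x)=(x^2,-x^2)$ at the origin [1, Example 3.6]. In that example *every* feasible point is in fact an essential solution, so two objectives suffice for a whole line. Which sets can replace the line, and how many objectives do they need?

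The structure theory of efficient sets mostly runs in the opposite direction. Under nondegeneracy assumptions these sets are locally manifolds of dimension $m-1$ [5], [6], and for generic smooth problems they are stratified [7]. For unconstrained strongly convex problems they are continuous images of a simplex [8], [9]. Test problems with prescribed efficient sets are available when the set is a graph over a box [10].

The closest result known to us comes from singularity theory. If a mapping $h$ from a $d$-manifold to $\mathbb R^d$ has only fold singularities, then the $d+1$ objectives $h_1,\dots,h_d,-\sum_i h_i$ have quadratic growth at every point of the manifold. The example above is the case $h(x)=x^2$. By Eliashberg's theorem [11], a compact orientable manifold without boundary has such a mapping if and only if it is stably parallelizable. This excludes, for instance, the complex projective plane. One might therefore expect the number of objectives to depend on characteristic classes.

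We show that it depends only on the dimension. Every nonempty smooth polyhedron of dimension $d$, in its given position in $\mathbb R^n$, is the set of essential solutions of an unconstrained smooth problem with $d+1$ objectives. That problem has no other local efficient solutions, and fewer objectives never suffice. By contrast, if the growth constants must be independent of the point, some compact $d$-manifolds need $2d$ objectives when $d$ is a power of two. We know of no earlier realization theorem of this kind.

The construction folds a colored triangulation onto one simplex, an idea that goes back to Alexander [12]. Such a folding is not smooth, and flattening its corners ordinarily destroys quadratic growth. The new ingredient is a partition of unity (Lemma 2.5) whose growth is carried entirely by its nonzero members, and so survives the flattening.

Section 2 fixes the terminology and constructs this partition of unity. Section 3 gives the necessary conditions, the realization theorem and its consequences. Section 4 lists what remains open.

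## 2. Preliminaries

The word *smooth* means $C^\infty$, and manifolds have no boundary. We write $B_\delta(x)$ for the open ball, $\operatorname{dist}$ for the Euclidean distance, and $\mathrm dF(\xi)$ for the derivative of $F$ along a tangent vector $\xi$.

**Definition 2.1.** Let $N$ be a smooth submanifold of $\mathbb R^n$ which is closed as a subset.

(i) A *smooth triangulation* of $N$ is a homeomorphism from a locally finite simplicial complex $\mathcal K$ onto $N$ whose restriction to each closed simplex is smooth and has injective differential at every point.

(ii) A *smooth polyhedron* is the image $P$ of a subcomplex under such a triangulation, for some $N$. Its dimension is that of the subcomplex.

**Remark 2.2.** Each such $N$ is a smooth polyhedron, by Whitehead's theorem [13, Theorem 10.6]. So is each finite union of convex polyhedra. To see this, cut $N=\mathbb R^n$ by the defining hyperplanes and by the integer grid, and subdivide barycentrically.

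We identify closed simplices $\sigma$ with their images in $N$. The vertex set of $\sigma$ is $V(\sigma)$ and its relative interior is $\sigma^\circ$. Let $b_v:N\to[0,1]$ be the barycentric coordinate of the vertex $v$, and put
$$U_v:=\{b_v>0\},\qquad U_\sigma:=\bigcap_{v\in V(\sigma)}U_v=\bigcup_{\tau\supset\sigma}\tau^\circ .$$
These open sets are relatively compact and form a locally finite family. Locally, $b_v$ is a continuous selection of finitely many smooth functions, so it is locally Lipschitz.

For a vertex $u$, define a vector field by $Y_u(x):=b_u(x)(u-x)$ in the affine structure of each simplex containing $u$, and by $Y_u:=0$ elsewhere. It is tangent to every simplex. The definitions agree on common faces, so $Y_u$ is continuous on $N$. Differentiating along simplices gives
$$\sum_uY_u=0,\qquad Y_u\log b_v=\delta_{uv}-b_u\quad\text{on }U_v. \tag{1}$$
If $v_0\in V(\tau)$, the functions $z_w:=b_w/b_{v_0}$, $w\in V(\tau)\setminus\{v_0\}$, are coordinates on $\tau\cap U_{v_0}$. In these coordinates $Y_w=z_w\,\partial/\partial z_w$. In particular, these fields form a basis of the tangent space at each point of $\tau^\circ$.

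Let $\zeta(s):=se^{-1/s}$ for $s>0$ and $\zeta(s):=0$ for $s\le0$. We shall often use the fact that a series $\sum_jc_jF_j$ of smooth functions converges in $C^\infty$ when the numbers $c_j>0$ are small enough. Indeed, it suffices to make the first $j$ seminorms of $c_jF_j$ smaller than $2^{-j}$. One choice of the $c_j$ serves for countably many such series.

**Lemma 2.3.** *Let $y_1,y_2,\dots$ be continuous nonnegative functions on a manifold $X$, each smooth where it is positive. There is a smooth bijection $\theta:[0,\infty)\to[0,\infty)$, with $\theta'>0$ on $(0,\infty)$, such that every function $(x,t)\mapsto\theta(ty_i(x))$ is smooth on $X\times(0,\infty)$.*

*Proof.* The function $\zeta(ty_i(x)-1/j)$ is smooth, because it vanishes near every point where $y_i=0$. Take $\theta(s):=\sum_jc_j\zeta(s-1/j)$ with sufficiently small $c_j>0$. □

The next lemma uses the smoothing method of Friedrichs and of Meyers and Serrin [14], [15].

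**Lemma 2.4.** *For each vertex $v$ there is a continuous function $r_v$ on $N$, smooth and positive on $U_v$ and zero elsewhere, with the following property. If $v\in V(\tau)$, $x\in\tau^\circ$ and $\xi=\sum_{w\in V(\tau)}a_wY_w(x)$, then*
$$\Big|\,\mathrm d\log r_v(\xi)-a_v+\sum_wa_wb_w(x)\Big|\le\tfrac12\,b_v(x)\,\|a\|_\infty . \tag{2}$$

*Proof.* Take a locally finite smooth partition of unity $(\chi_j)$ on $U_v$ whose members have compact supports in coordinate charts. The function $F_j:=\chi_j\log b_v$ is Lipschitz. By (1), $Y_uF_j$ is continuous, and it equals $\langle\nabla F_j,Y_u\rangle$ almost everywhere in the chart. For a standard mollifier $\rho_\varepsilon$ we have
$$Y_u(F_j*\rho_\varepsilon)(x)-\big((Y_uF_j)*\rho_\varepsilon\big)(x)=\int\langle\nabla F_j(x'),Y_u(x)-Y_u(x')\rangle\,\rho_\varepsilon(x-x')\,dx' .$$
The right side tends to zero uniformly, since $Y_u$ is continuous. Hence $F_j*\rho_\varepsilon\to F_j$ and $Y_u(F_j*\rho_\varepsilon)\to Y_uF_j$ uniformly.

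Only finitely many $Y_u$ are nonzero on $U_v$, and $b_v$ is bounded away from zero near the support of $F_j$. For sufficiently small $\varepsilon_j$, the sum $\ell_v:=\sum_jF_j*\rho_{\varepsilon_j}$ is therefore locally finite and satisfies
$$|\ell_v-\log b_v|+\sum_u|Y_u(\ell_v-\log b_v)|\le\tfrac12b_v\quad\text{on }U_v .$$
Put $r_v:=e^{\ell_v}$ on $U_v$ and $r_v:=0$ elsewhere. This function is continuous because $r_v\le2b_v$, and (2) follows from (1). □

We now come to the main tool.

**Lemma 2.5.** *For every smooth triangulation of $N$ there is a family $\beta=(\beta_v)$ of continuous functions on $N$, indexed by the vertices, such that:*

(a) *$\beta_v$ is smooth and positive on $U_v$ and zero elsewhere, and $\sum_v\beta_v=1$;*

(b) *for every simplex $\sigma$, the mapping $(\beta_v)_{v\in V(\sigma)}$ is an immersion of $\sigma^\circ$;*

(c) *for every simplex $\sigma$ and every $\bar x\in\sigma^\circ$ there is $c>0$ such that $\beta_\sigma:=\sum_{v\in V(\sigma)}\beta_v$ satisfies*
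$$1-\beta_\sigma(x)\ge c\operatorname{dist}(x,\sigma)^2\quad\text{for all }x\in N\text{ near }\bar x .$$

*Proof.* Let $r_v$ be given by Lemma 2.4, and let $\theta$ be given by Lemma 2.3 for these functions. We secure (c) for one simplex at a time. At each stage, $A$ is the subcomplex already treated. The current family satisfies (a), (b), condition (c) for the simplices of $A$, and

(d) on $N\setminus A$ we have $\beta_v=\theta(\nu_vr_v)$, where each $\nu_v$ is smooth and positive on all of $N\setminus A$.

*Step 1: the initial family.* Let $A=\emptyset$. By the implicit function theorem, the equation $\sum_v\theta(\nu r_v)=1$ defines a smooth function $\nu>0$ on $N$. The functions $\beta_v:=\theta(\nu r_v)$ satisfy (a) and (d).

To check (b), let $\xi=\sum_{w\in V(\tau)}a_wY_w$ be tangent to $\tau^\circ$, with $\mathrm d\beta_v(\xi)=0$ for all $v\in V(\tau)$. Then $\mathrm d\log r_v(\xi)$ is the same for all these $v$. By (1) we may add a constant to all the $a_w$, so we may assume $\max a=-\min a$. Comparing (2) at a largest and a smallest coefficient gives $2\|a\|_\infty\le\|a\|_\infty$. Thus $\xi=0$.

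*Step 2: a monotonicity property.* Suppose that $\sigma$ does not belong to $A$ but all its proper faces do. Then $U_\sigma\cap A=\emptyset$. The function $Q:=\operatorname{dist}(\cdot,\sigma)^2$ is smooth near $\sigma^\circ$.

Each $x\in U_\sigma\setminus\sigma$ lies in $\tau^\circ$ for some $\tau\supsetneq\sigma$. Call a vector $\xi\in T_x\tau$ *radial* if, for some number $\alpha$,
$$\mathrm d\log\beta_v(\xi)=-\alpha\quad(v\in V(\sigma)),\qquad \mathrm d\log(\nu_ur_u)(\xi)=1\quad(u\in V(\tau)\setminus V(\sigma)). \tag{3}$$
Differentiating $\sum_w\beta_w=1$ along $\xi$ gives
$$\alpha\beta_\sigma=\sum_{u\in V(\tau)\setminus V(\sigma)}\theta'(\nu_ur_u)\,\nu_ur_u .$$
Hence $\alpha>0$, and $\alpha\to0$ when $x$ tends to a point of $\sigma^\circ$.

We claim that $\sigma^\circ$ has an open neighborhood $W\subset U_\sigma$ on which $Q$ is smooth and
$$\mathrm dQ(\xi)>0\quad\text{for every radial vector at a point of }W\setminus\sigma. \tag{4}$$
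Only finitely many simplices contain $\sigma$. It is therefore enough to fix $\tau$, take radial vectors $\xi$ along a sequence of points $x\in\tau^\circ$ tending to $\bar x\in\sigma^\circ$, and show that $\mathrm dQ(\xi)>0$ eventually.

Fix $v_0\in V(\sigma)$ and write $\xi=\sum_wa_wY_w$ with $a_{v_0}=0$. Split the other coefficients into $a'$, indexed by $V(\sigma)\setminus\{v_0\}$, and $a''$, indexed by $V(\tau)\setminus V(\sigma)$. Split the coordinates $z=(z',z'')$ in the same way, and put $M:=1+\|a\|_\infty$.

The functions $\log\beta_v$, $v\in V(\sigma)$, are smooth near $\bar x$. By (b), the linear mapping
$$a'\mapsto\Big(\mathrm d\log\beta_v\big(\textstyle\sum_wa'_wY_w\big)\Big)_{v\in V(\sigma)}$$
is injective at $\bar x$, and so it is uniformly injective near $\bar x$. We also have $\alpha\to0$, and $Y_u(x)\to0$ and $b_u(x)\to0$ for $u\notin V(\sigma)$. The first equations in (3) thus give $a'=o(M)$. Consequently $\xi=o(M)$ and $\sum_wa_wb_w=o(M)$.

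Since $\nu_u$ is smooth and positive near $\bar x$, we get $\mathrm d\log\nu_u(\xi)=o(M)$. The second equations in (3), together with (2), now give $a_u=1+o(M)$ for $u\in V(\tau)\setminus V(\sigma)$. So $M\le2+o(M)$, which shows that $M$ is bounded. Therefore
$$a''\to(1,\dots,1)\qquad\text{and}\qquad\xi\to0 .$$

Near $\bar x$, both $Q$ and $\mathrm dQ$ vanish on $\sigma=\{z''=0\}$. Hence $Q=H_z(z'',z'')$ on $\tau$ near $\bar x$, with a symmetric bilinear form $H_z$ depending smoothly on $z$. Its value $H$ at $\bar x$ is positive definite, because the Hessian of $Q$ at $\bar x$ is $2\operatorname{dist}(\cdot,T_{\bar x}\sigma)^2$ and the vectors $\partial/\partial z_w$ are linearly independent. It follows that
$$\mathrm dQ(\xi)=2H_z\big(z'',(a_uz_u)_u\big)+\mathrm dH_z(\xi)(z'',z'')=2H(z'',z'')+o(\|z''\|^2).$$
This is eventually positive, which proves (4).

*Step 3: a correction term.* For $j\in\mathbb N$ and $\varepsilon>0$, the set
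$$\{x\in N:\ \beta_v(x)\ge1/j\ \text{ for all }v\in V(\sigma),\quad\beta_\sigma(x)\ge1-\varepsilon\}$$
is compact. As $\varepsilon\downarrow0$, it decreases to a subset of $\sigma^\circ$. Choose $\varepsilon_j$ for which it lies in $W\cap\{Q<1/j\}$, and put
$$\chi_j:=\zeta(\beta_\sigma-1+\varepsilon_j)\prod_{v\in V(\sigma)}\zeta(\beta_v-1/j).$$
Then $\chi_j$ and $\chi_jQ$ are smooth on $N$. Since $\chi_j$ is a smooth function of $(\beta_v)_{v\in V(\sigma)}$ alone, (3) gives a constant $C_j$ with $|\mathrm d\chi_j(\xi)|\le C_j\alpha$ for all radial vectors.

Choose $c_j>0$ so small that $q:=\sum_jc_j\chi_jQ$ converges in $C^\infty$, $q\le\frac12$, and $\sum_jc_jC_j\le\frac14$. The function $q$ vanishes on $\sigma$, and its support lies in $W\cup\sigma$. Near each point of $\sigma^\circ$ it is at least a positive multiple of $Q$, since some $\chi_j$ is positive there. By (4), and because $Q\le1$ on the support of each $\chi_j$,
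$$\mathrm dq(\xi)\ge-\alpha/4\quad\text{for every radial vector }\xi. \tag{5}$$

*Step 4: the new family.* Leave $\beta$ unchanged on $\sigma$. On $N\setminus\sigma$ put
$$\tilde\beta_v:=(1-q)\beta_v\quad(v\in V(\sigma)),\qquad\tilde\beta_u:=\theta\big(t\,\theta^{-1}(\beta_u)\big)\quad(u\notin V(\sigma)),$$
where $t=t(x)\ge1$ is determined by $\sum_w\tilde\beta_w=1$. There is exactly one such $t$, because outside $\sigma$ some $\beta_u$ with $u\notin V(\sigma)$ is positive.

Where $q=0$, we have $t=1$ and $\tilde\beta=\beta$. On $U_\sigma\setminus\sigma$, the equation for $t$ reads
$$\sum_{u\notin V(\sigma)}\theta(t\nu_ur_u)=1-(1-q)\beta_\sigma ,$$
and the implicit function theorem applies. Thus $t$ is smooth on $N\setminus\sigma$. We check the four conditions for $\tilde\beta$ and $A\cup\sigma$.

(a) For $v\in V(\sigma)$, the formula $\tilde\beta_v=(1-q)\beta_v$ holds on all of $N$, and the assertion is clear. For $u\notin V(\sigma)$, the set $U_u$ misses $\sigma$, so $\tilde\beta_u$ is smooth and positive on it. Continuity at points of $\sigma$ follows from $0\le\tilde\beta_u\le1-(1-q)\beta_\sigma$.

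(b) The restriction to $\tau^\circ$ changes only if $\tau\supsetneq\sigma$. Suppose that a vector $\xi\ne0$ tangent to such a $\tau^\circ$ satisfies $\mathrm d\tilde\beta_w(\xi)=0$ for all $w\in V(\tau)$. For $v\in V(\sigma)$ and $u\in V(\tau)\setminus V(\sigma)$ we then have
$$\mathrm d\log\beta_v(\xi)=\frac{\mathrm dq(\xi)}{1-q},\qquad\mathrm d\log(\nu_ur_u)(\xi)=-\mathrm d\log t(\xi).$$
If $\mathrm dt(\xi)=0$, differentiating $\sum_w\beta_w=1$ shows that all $\mathrm d\beta_w(\xi)$ vanish, contrary to (b) for $\beta$. Otherwise we can rescale $\xi$ so that it is radial. Then $\mathrm dq(\xi)=-(1-q)\alpha\le-\alpha/2$, contrary to (5).

(c) For $\sigma$ itself, use $1-\tilde\beta_\sigma\ge q$. For a proper face $\sigma'$ of $\sigma$, use $\tilde\beta_{\sigma'}\le\beta_{\sigma'}$. The relative interior of any other simplex of $A$ misses the support of $q$, so nothing changes near it.

(d) For $u\notin V(\sigma)$, take $\tilde\nu_u:=t\nu_u$. For $v\in V(\sigma)$, take $\tilde\nu_v:=\theta^{-1}(\tilde\beta_v)/r_v$ on $U_\sigma$, and $\tilde\nu_v:=\nu_v$ outside the support of $q$. These two open sets cover $N\setminus(A\cup\sigma)$, and the definitions agree on their overlap.

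Finally, list the simplices so that each comes after its proper faces, and treat them in turn. The step for $\sigma$ changes the family only in $U_\sigma$. By local finiteness, the process becomes stationary on a neighborhood of each point. Its limit satisfies (a)–(c). □

## 3. Sets of essential local efficient solutions

Let $S:=g^{-1}(C)$ be the feasible set of (MP). We call the problem *unconstrained* if $g$ is the identity and $C=\mathbb R^n$. For $\bar x\in S$, put
$$\psi_{\bar x}(x):=\max_{1\le i\le m}\big(f_i(x)-f_i(\bar x)\big).$$

**Definition 3.1.** (see [1, Definition 3.1]) Let $\bar x\in S$.

(i) $\bar x$ is an *efficient solution* if no $x\in S$ dominates it, that is, satisfies $f(x)\in f(\bar x)-(\mathbb R^m_+\setminus\{0\})$. It is a *local efficient solution* if no $x\in S$ near $\bar x$ does so.

(ii) $\bar x$ satisfies the *quadratic growth condition* if, for some $\gamma,\delta>0$,
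$$\psi_{\bar x}(x)\ge\gamma\|x-\bar x\|^2\quad\forall x\in S\cap B_\delta(\bar x).$$

(iii) $\bar x$ is an *essential local efficient solution of second-order*, or briefly an *essential solution*, if, for some $\gamma,\delta>0$,
$$\max\{\psi_{\bar x}(x),\operatorname{dist}(g(x),C)\}\ge\gamma\|x-\bar x\|^2\quad\forall x\in B_\delta(\bar x).$$

Essential solutions satisfy the quadratic growth condition, which in turn implies local efficiency. We shall use the following classical sufficient condition: there is $\lambda\in\mathbb R^m_+\setminus\{0\}$ with
$$\nabla\langle\lambda,f\rangle(\bar x)=0,\qquad\nabla^2\langle\lambda,f\rangle(\bar x)(\xi,\xi)>0\quad\text{whenever }\xi\ne0\text{ and }\nabla f(\bar x)\xi\in-\mathbb R^m_+ . \tag{6}$$
A feasible point satisfying (6) is an essential solution for any $g$ and $C$. This follows from [1, Theorem 3.4] with zero constraint multiplier.

We first record some restrictions. They follow from standard topology and show what a realization theorem has to avoid. Here $\bar w_k(P)$ denotes the $k$-th Stiefel–Whitney class of the normal bundle of $P$.

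**Proposition 3.2.** *Let $P\subset S$ be a smooth submanifold of $\mathbb R^n$ of dimension $d\ge1$, all of whose points satisfy the quadratic growth condition for (MP).*

(i) *We have $m\ge d+1$.*

(ii) *Suppose that $m=d+1$, that $f$ is smooth, and that $P$ is compact, orientable and not stably parallelizable. Then $f|_P$ has rank at most $d-2$ at some point.*

(iii) *Suppose that $P$ is compact, that the same constants $\gamma,\delta$ serve for all $\bar x\in P$, and that $\bar w_k(P)\ne0$. Then $m\ge d+k+1$.*

*Proof.* (i) The rank of $f|_P$ equals its maximum $r$ on a nonempty open subset of $P$. If $r=m$, then $f|_P$ is an open mapping there, contrary to local efficiency. If $r<d$, the constant rank theorem gives a curve on which $f$ is constant, contrary to quadratic growth. So $d=r\le m-1$.

For the other parts, put $h:=(f_1-f_m,\dots,f_{m-1}-f_m)|_P$.

(ii) Let $\xi$ be tangent to $P$. By local efficiency, the components of $\mathrm df(\xi)$ are neither all negative nor all positive. Hence $|\mathrm df_i(\xi)|\le2\|\mathrm dh(\xi)\|$ for all $i$, and $f|_P$ and $h$ have the same rank.

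Suppose that this rank is everywhere at least $d-1$. Near a singular point, after reordering components, we can choose coordinates $(s,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $h-h(0)=(s,G(s,z))$ and $G_z(0)=0$. If $G_{zz}(0)=0$, the derivative of $f(0,z)$ is $o(z)$. Then $f(0,z)-f(0)=o(z^2)$, contrary to quadratic growth. Thus every singular point of $h$ is a fold. By the theorem quoted in the introduction [11], $P$ is stably parallelizable, a contradiction.

(iii) Suppose that $h(x)=h(x')$ and $0<\|x-x'\|<\delta$. Then $f(x')-f(x)$ is a multiple of $(1,\dots,1)$. Growth at $x$ makes this multiple positive, while growth at $x'$ makes it negative. So $h$ separates such points.

We now use a classical argument (compare [16]). For small $\varepsilon$, the mapping
$$(x,\xi)\mapsto h(\exp_x\varepsilon\xi)-h(\exp_x(-\varepsilon\xi))$$
on the unit tangent bundle is nowhere zero and odd in $\xi$. Hence the first Stiefel–Whitney class $a$ of the tautological line bundle over the projectivized tangent bundle is pulled back from $\mathbb{RP}^{m-2}$. In particular $a^{m-1}=0$. Integration over the fibers sends $a^{d-1+k}$ to $\bar w_k(P)\neq0$. Therefore $d-1+k\le m-2$. □

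**Remark 3.3.** Write $d\ge2$ as a sum of $l$ distinct powers of two, and let $P$ be the product of the real projective spaces of those dimensions. Then $\bar w_{d-l}(P)\ne0$ [17, §4], so uniform constants require $2d-l+1$ objectives. This number suffices for every compact $d$-manifold taken as the feasible set. Indeed, Cohen's theorem [18] gives an immersion $h$ into $\mathbb R^{2d-l}$, and one can take a smooth extension of $(h,-\sum_ih_i)$.

With the pointwise constants of Definition 3.1, only the dimension matters.

**Theorem 3.4.** *Let $P\subset\mathbb R^n$ be a nonempty smooth polyhedron and let $m\in\mathbb N$. The following statements are equivalent:*

(i) *$\dim P\le m-1$.*

(ii) *There is a problem (MP) with $m$ objectives for which every point of $P$ is an essential solution.*

(iii) *There is a smooth $f:\mathbb R^n\to\mathbb R^m$ satisfying (6) at every point of $P$ such that, for the unconstrained problem, the sets of efficient solutions, local efficient solutions and essential solutions all equal $P$.*

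*Proof.* The implication (iii) ⇒ (ii) is immediate. For (ii) ⇒ (i), apply Proposition 3.2(i) to an open simplex of top dimension; if $\dim P=0$, there is nothing to prove. We now assume (i) and prove (iii).

*Step 1: the objectives.* Let $P$ be given by a subcomplex $\mathcal L$ of a smooth triangulation $\mathcal K$ of $N$. Replace both complexes by their barycentric subdivisions. Now a simplex whose vertices all belong to $\mathcal L$ itself belongs to $\mathcal L$. Give the color $i$ to the barycenters of the original $(i-1)$-simplices of $\mathcal L$. The colors lie in $\{1,\dots,m\}$, and distinct vertices of the same color have disjoint sets $U_v$. Let $\beta$ be given by Lemma 2.5 for the subdivided triangulation.

Take a tubular neighborhood of $N$ with projection $\pi$ and smooth radius $\rho:N\to(0,1]$. Put
$$\kappa(x):=\frac1{\zeta(1)}\,\zeta\Big(1-\frac{2\|x-\pi(x)\|^2}{\rho(\pi(x))^2}\Big)$$
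in the tube, and $\kappa:=0$ elsewhere. Since $N$ is closed, $\kappa$ is smooth on $\mathbb R^n$. It takes values in $[0,1]$ and equals $1$ exactly on $N$. For $i=1,\dots,m$, define
$$y_i:=\kappa\cdot\sum_{v\in\mathcal L\text{ of color }i}\beta_v\circ\pi,$$
extended by zero. Each $y_i$ is continuous on $\mathbb R^n$ and smooth where it is positive. Moreover,
$$\sum_{i=1}^my_i\le1,\quad\text{with equality exactly on }P. \tag{7}$$

Let $O:=\{\sum_iy_i>0\}$. We need a smooth function $\omega\ge0$ which vanishes on $\operatorname{cl}O$ and has no local minimizer outside $\operatorname{cl}O$. By Greene and Wu [19], every connected noncompact Riemannian manifold carries a smooth function with positive Laplacian and compact sublevel sets. Take such a function $u_j$ on each component of $\mathbb R^n\setminus\operatorname{cl}O$. It has no local maximizer, and $e^{-u_j}$ extends continuously by zero to $\mathbb R^n$.

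Apply Lemma 2.3 to all the functions $y_i$ and $e^{-u_j}$, and call the result $\theta$. For small $c_j>0$, the function $\omega:=\sum_jc_j\theta(e^{-u_j})$ has the required properties. Define the smooth objectives
$$f_i:=\omega-\theta(y_i),\qquad i=1,\dots,m .$$

*Step 2: points of $P$ are efficient.* Let $\bar x\in P$, and suppose that $f_i(x)\le f_i(\bar x)$ for all $i$. Since $\omega(x)\ge0=\omega(\bar x)$, we have $y_i(x)\ge y_i(\bar x)$ for all $i$. By (7), these are equalities and $x\in P$. Hence $f(x)=f(\bar x)$.

*Step 3: points of $P$ satisfy (6).* Let $\bar x\in\sigma^\circ$ with $\sigma\in\mathcal L$, and let $J$ be the set of colors of $\sigma$. Near $\bar x$ we have $\omega=0$, and the functions $y_i$, $i\in J$, are the smooth positive functions $\kappa\cdot\beta_v\circ\pi$, $v\in V(\sigma)$. Put $R:=1-\sum_{i\in J}y_i$. By the definition of $\kappa$ and Lemma 2.5(c), there are $c,c'>0$ such that, near $\bar x$,
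$$\begin{aligned}R(x)&\ge\max\{1-\kappa(x),\,1-\beta_\sigma(\pi(x))\}\\&\ge c'\big(\|x-\pi(x)\|^2+\operatorname{dist}(\pi(x),\sigma)^2\big)\ge c\operatorname{dist}(x,\sigma)^2 .\end{aligned}$$
Since $R(\bar x)=0$, it follows that
$$\nabla R(\bar x)=0,\qquad\nabla^2R(\bar x)(\xi,\xi)\ge2c\operatorname{dist}(\xi,T_{\bar x}\sigma)^2\quad\forall\xi\in\mathbb R^n. \tag{8}$$

Set $\lambda_i:=1/\theta'(y_i(\bar x))$ for $i\in J$, and $\lambda_i:=0$ otherwise. Then $\nabla\langle\lambda,f\rangle(\bar x)=\nabla R(\bar x)=0$.

Let $\xi\ne0$ and $\nabla f(\bar x)\xi\in-\mathbb R^m_+$. The numbers $\mathrm dy_i(\xi)$, $i\in J$, are nonnegative and have sum zero, so they all vanish. By Lemma 2.5(b), $\xi\notin T_{\bar x}\sigma$. The terms containing $\theta''$ drop out of the chain rule, and (8) gives
$$\nabla^2\langle\lambda,f\rangle(\bar x)(\xi,\xi)=\nabla^2R(\bar x)(\xi,\xi)>0 .$$
Thus (6) holds, and $\bar x$ is an essential solution.

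*Step 4: no point $x\notin P$ is a local efficient solution.* There are four cases.

- Let $x\notin\operatorname{cl}O$. Near $x$, all objectives equal $\omega$, which has no local minimum at $x$.
- Let $x\in\operatorname{cl}O\setminus O$. Then $f(x)=0$, and every point of $O$ dominates $x$.
- Let $x\in O\setminus N$. A small move toward $\pi(x)$ keeps $\pi$ fixed and increases $\kappa$. It gives a dominating point.
- Let $x\in(O\cap N)\setminus P$. Then $x\in\tau^\circ$, where $\tau$ has a vertex in $\mathcal L$ and a vertex outside $\mathcal L$. By Lemma 2.5, $(\beta_v)_{v\in V(\tau)}$ is a local diffeomorphism from $\tau^\circ$ to the open standard simplex of the same dimension. Arbitrarily near $x$ there are therefore points of $\tau^\circ$ at which $\beta_v$ is larger for every vertex $v$ of $\tau$ in $\mathcal L$. These points dominate $x$.

Efficient solutions and essential solutions are local efficient solutions. Steps 2–4 therefore prove (iii). □

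The first consequence extends the phenomenon seen in [1, Example 3.6]. It needs no constraint qualification.

**Corollary 3.5.** *Suppose that $S=g^{-1}(C)$ is nonempty and contained in a smooth polyhedron of dimension $d$. Then there is a smooth $f:\mathbb R^n\to\mathbb R^{d+1}$ for which every feasible point of (MP) is efficient and is an essential solution.*

*Proof.* Take $f$ from Theorem 3.4(iii). Neither efficiency nor (6) is lost when constraints are added. □

**Corollary 3.6.** *Let $X$ be a smooth manifold of dimension $d\ge1$ with a Riemannian distance $d_X$. There is a smooth mapping $h:X\to\mathbb R^d$ such that*
$$\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\|h(x)-h(\bar x)\|}{d_X(x,\bar x)^2}>0\qquad\text{for every }\bar x\in X .$$
*If $X$ is compact, the exponent $2$ cannot be lowered.*

*Proof.* By Whitney's theorem, embed $X$ as a closed subset of some $\mathbb R^n$. Locally, $d_X$ is comparable to the Euclidean distance. Take $f$ from Theorem 3.4(iii) with $m=d+1$, and put $h:=(f_i-f_m)_{i\le d}|_X$.

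For $x\in X$ near $\bar x$, the largest component of $f(x)-f(\bar x)$ is at least $\gamma\|x-\bar x\|^2$. The smallest is nonpositive, because $x$ is efficient. Hence $2\|h(x)-h(\bar x)\|\ge\gamma\|x-\bar x\|^2$.

If $X$ is compact, every smooth $h:X\to\mathbb R^d$ has a singular point $\bar x$. Along a curve tangent to the kernel of its differential, $\|h(x)-h(\bar x)\|=O(d_X(x,\bar x)^2)$. □

The last example shows the gap between pointwise and uniform growth with explicit data.

**Example 3.7.** In the space of symmetric matrices of order $m=d+1$ with the Frobenius norm, let
$$C:=\{zz^T:\|z\|=1\},\qquad g(Z):=Z,\qquad f_i(Z):=Z_{ii}.$$
The feasible set is diffeomorphic to $\mathbb{RP}^d$. Let $\bar Z=\bar z\bar z^T$. A feasible point near $\bar Z$ has the form $Z=zz^T$ with $z_i\bar z_i\ge0$ for all $i$, and then $|z_i^2-\bar z_i^2|\ge(z_i-\bar z_i)^2$. The differences $z_i^2-\bar z_i^2$ have sum zero, and $\|Z-\bar Z\|^2\le2\|z-\bar z\|^2$. Therefore
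$$\psi_{\bar Z}(Z)\ge\frac1{2m}\sum_i|z_i^2-\bar z_i^2|\ge\frac1{4m}\|Z-\bar Z\|^2 .$$
Since $g$ is the identity, [1, Proposition 3.2] shows that every feasible point is an essential solution. Here $\gamma$ is independent of the point, but $\delta$ is not. If $d\ge2$ is a power of two and both constants must be uniform, the least possible number of objectives on this feasible set is $2d$, by Remark 3.3.

## 4. Conclusions

A nonempty smooth polyhedron is the set of essential local efficient solutions of second-order of a problem with $m$ objectives exactly when its dimension is at most $m-1$. Within this class, the second-order sufficient condition places no further restriction on the topology of the efficient set or on its position in $\mathbb R^n$.

Two questions are left open. Our objectives contain flat functions, and we do not know whether real-analytic objectives suffice when $P$ is a compact real-analytic manifold. The proof also needs simplices that are nondegenerate up to their boundary, so it does not settle whether the dimension criterion holds for all closed semialgebraic sets.
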